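# Sharp limits on hyperparameter reduction for FunCast with nested bases

Claude

*Autonomous unpublished manuscript*

**Abstract**

FunCast forecasts the continuation of a curve from its past and from the past of $p$ functional covariates. It requires one basis size per predictor, and its authors replace these $p+1$ hyperparameters by a single one. We determine the worst-case cost of such reductions, for nested bases and the in-sample prediction risk. Fix $C>1$ and let each size range up to a sufficiently large multiple of $p\log p$. The number of fits needed to come within a factor $C$ of the best sizes is then $(C/(C-1))^p$, up to factors polynomial in the dimension of the largest model. A random search attains this number. The lower bound is unconditional. It holds on every full-rank design for grids chosen without the future values, and on worst-case designs for sequential searches that observe the risk with finite precision. We also treat algorithms with full access to the data. In polynomial time, a factor $p/\log p$ is attainable, up to an additive selection cost. A factor $p/(\log p)^{1+\epsilon}$ is not, unless 3-SAT with $\nu$ variables can be solved in randomized time $2^{O(\nu^{1-\delta})}$ for some $\delta>0$. Finally, any improvement of the base $C/(C-1)$ in the running time would improve the base $2$ for the satisfiability of arbitrary Boolean formulas.

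**Keywords:** Functional Data Analysis, Functional Regression, Hyperparameter Selection, Random Search, Lower Bounds.

## 1 Introduction

Most regression methods for functional data expand curves and parameters in finite bases, whose sizes govern the balance between bias and variance (Ramsay and Silverman 2005). With several functional predictors, these sizes have to be chosen jointly. Sezgin et al. meet this difficulty in FunCast, a model that predicts a curve on $[T,T+H]$ from $p+1$ curves observed on $[0,T]$. They first compute smoothing dimensions $h_0,\dots,h_p$ from the past curves. They then give the parameters of predictor $\ell$ a basis of size $q_\ell=(1-s)h_\ell$, and tune only $s$ and the size $K$ of the output basis. They note that this may exclude the best choice, and report little loss in practice. In this work, we ask how much can be lost, and how far any other tuning method can reduce the loss.

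The statistical cost of choosing among given candidates has been studied extensively (Mallows 1973; Feng and Simon 2020; Bellec and Yang 2020). Our question is how many candidates must be tried. Bergstra and Bengio (2012) advocate random search on the grounds that few hyperparameters usually matter, which we do not assume. The closest result that we know is Theorem 5.1 of Esmer et al. (2022). It states that approximating the smallest set in a monotone family of subsets of $p$ elements within a factor $C$ takes $(1+(C-1)^{C-1}/C^C)^p$ membership queries, up to polynomial factors. This corresponds to switching predictors on or off, and it concerns black-box searches only. Outside the black-box setting, variable selection is known to be hard (Natarajan 1995; Zhang et al. 2014). Foster et al. (2015) exclude a factor $2^{(\log d)^{1-\delta}}$ on the sparsity, for $d$ scalar predictors, unless NP has randomized quasi-polynomial algorithms. These results do not identify the attainable factor as a function of the number of functional predictors.

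For nested bases, we show that the number of fits is governed by the exact base
$$\rho_C=\frac{C}{C-1}.$$
At $C=2$, this gives $2^p$ where subset selection gives $1.25^p$. For large $C$, the two exponents differ by a factor close to $e$. We then remove the black-box restriction by reductions from satisfiability. Under a hardness assumption stated in Section 5, the best factor attainable in polynomial time is $p/(\log p)^{1+o(1)}$. Giving all predictors the same size already guarantees a factor $p+1$. In the worst case, efficient tuning therefore improves on a one-parameter rule by essentially one logarithm.

Section 2 defines the model and its risk. Section 3 analyzes a random search. Section 4 proves the matching bound on the number of fits, Section 5 treats running times, and Section 6 concludes.

## 2 Hypotheses of the tuning problem

### 2.1 Model definition

Let $p\ge1$ and $P=p+1$, and write $[a:b]$ for the integers from $a$ to $b$. For nonnegative vectors indexed by $[0:p]$, $|v|$ is the sum of the coordinates. We say that $v$ *dominates* $w$ if $v\ge w$ coordinatewise.

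The past curves $X_{i,0},\dots,X_{i,p}\in L^2([0,T])$, $i\in[1:n]$, are deterministic, and $X_{i,0}$ is the past of the target. FunCast fits
$$\hat Y_i(t)=\sum_{k=1}^K\sum_{\ell=0}^p\langle X_{i,\ell};\beta_{k,\ell}\rangle\,\psi_k(t)$$
by least squares at $m_2$ future times, with $\beta_{k,\ell}$ expanded in a basis of size $q_\ell$. A *configuration* is a pair $\eta=(K,q)$ with $K\in[1:\bar K]$ and $q_\ell\in[1:h_\ell]$. The bounds $\bar K$ and $h_\ell$ are given, and $h=\sum_\ell h_\ell$.

**Assumption 1** The bases are nested: the basis of size $q_\ell$ consists of the first $q_\ell$ terms of a linearly independent sequence $B_{\ell,1},B_{\ell,2},\dots$

This covers Fourier, polynomial and wavelet bases, and splines built by successive knot insertion. It does not cover equispaced splines of all sizes.

Let $\mathbf z_{\ell,r}=(\langle X_{i,\ell};B_{\ell,r}\rangle)_{i\le n}$ be the *scores*, and let $\boldsymbol\psi_k\in\mathbb R^{m_2}$ contain the values of $\psi_k$ at the future times. The fitted values are $\Pi_\eta\mathbf y$, where $\mathbf y\in\mathbb R^{nm_2}$ collects the future measurements and $\Pi_\eta$ is the orthogonal projection onto
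$$E_\eta=\operatorname{span}\{\mathbf z_{\ell,r}\otimes\boldsymbol\psi_k:\ \ell\in[0:p],\ r\le q_\ell,\ k\le K\}.$$
Every array of scores arises from some curves. Indeed, one can take $X_{i,\ell}=\sum_{r\le h_\ell}\mathbf z_{\ell,r}(i)B^*_{\ell,r}$, where $(B^*_{\ell,r})_r$ is the dual basis of $(B_{\ell,r})_{r\le h_\ell}$ in their span. We therefore specify designs by their scores.

### 2.2 Risk functions

**Assumption 2** We have $\mathbf y=\boldsymbol\mu+\boldsymbol\varepsilon$ with $\boldsymbol\mu$ deterministic. The coordinates of $\boldsymbol\varepsilon$ are independent and centered, have known variance $\sigma^2>0$, and satisfy $E[e^{\lambda\varepsilon}]\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.

Both assumptions are in force throughout. The risk of a configuration is
$$R(\eta)=E\|\Pi_\eta\mathbf y-\boldsymbol\mu\|^2=\operatorname{dist}(\boldsymbol\mu,E_\eta)^2+\sigma^2\dim E_\eta. \tag{1}$$
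A configuration is *regular* if $\dim E_\eta=K|q|$, which is the invertibility assumption of Sezgin et al. We suppose that one exists, and let $R^*$ be the smallest risk of a regular configuration. A design has *full rank* if every configuration is regular. The mean is *well specified* if it belongs to some $E_\eta$.

An instance is *elementary* if it has full rank, is well specified, and satisfies $m_2=\bar K=\sigma=\boldsymbol\psi_1=1$. Then $R(q)=\operatorname{dist}(\boldsymbol\mu,E_q)^2+|q|$. Taking $m_2=1$ is only a convenience. On any future grid with independent $\boldsymbol\psi_k$, the mean $\boldsymbol\mu\otimes\boldsymbol\psi_1/\|\boldsymbol\psi_1\|$ has the same biases, and $K=1$ is optimal for it.

## 3 Hyperparameter selection by random search

Fix $C>1$. The procedure has two steps.

**Step 1:** For every $K\in[1:\bar K]$ and $W\in[P:h]$, draw $\lceil3\rho_C^p\rceil$ independent vectors, uniformly among the nonnegative integer vectors $v$ with $|v|=\lfloor CW\rfloor$. Clip each $v_\ell$ to $[1:h_\ell]$. This gives a list $\mathcal L$ of $N\le\bar Kh\lceil3\rho_C^p\rceil$ configurations.

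**Step 2:** Return a configuration $\hat\eta\in\mathcal L$ minimizing Mallows' criterion $\|\mathbf y-\Pi_\eta\mathbf y\|^2+2\sigma^2\dim E_\eta$.

**Theorem 1** *For every instance, $\min_{\mathcal L}R\le CR^*$ with probability at least $0.95$. Moreover, for a universal constant $c$ and every $\tau\in(0,1]$, with probability at least $0.85$,*
$$R(\hat\eta)\le(1+\tau)\,CR^*+\frac{c\,\sigma^2\log(40N)}{\tau}.$$

*Proof of Theorem 1.* Among the nonnegative integer vectors with $d$ coordinates and sum $Q$, the proportion that dominate a given nonnegative integer vector of sum $W\le Q$ is
$$\binom{Q-W+d-1}{d-1}\Big/\binom{Q+d-1}{d-1}=\prod_{j=1}^{d-1}\Big(1-\frac W{Q+j}\Big). \tag{2}$$
Let $(K,w)$ be a regular configuration attaining $R^*$, and take $W=|w|$, $Q=\lfloor CW\rfloor$ and $d=P$. Since $Q+j>CW$, the product is at least $\rho_C^{-p}$. With probability at least $1-e^{-3}>0.95$, one of the vectors drawn for $(K,W)$ thus dominates $w$. Its clipped version satisfies $q\ge w$ and $|q|\le C|w|$. By nesting and (1), $R(K,q)\le CR^*$.

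The analysis of Step 2 is standard. The criterion equals $\|\boldsymbol\varepsilon\|^2+R(\eta)+\Delta_\eta$, where
$$\Delta_\eta=2\langle\boldsymbol\mu-\Pi_\eta\boldsymbol\mu,\boldsymbol\varepsilon\rangle-\big(\|\Pi_\eta\boldsymbol\varepsilon\|^2-\sigma^2\dim E_\eta\big).$$
With probability at least $1-2e^{-x}$, the first term is at most $2\sigma\sqrt{2xR(\eta)}$ in absolute value. With the same probability, the Hanson–Wright inequality (Rudelson and Vershynin 2013, Theorem 1.1) bounds the absolute value of the second by $c_1\sigma^2(\sqrt{x\dim E_\eta}+x)$.

Condition on $\mathcal L$ and take $x=\log(40N)$. With probability at least $0.9$, every $\eta\in\mathcal L$ satisfies $|\Delta_\eta|\le\tau R(\eta)/3+c_2\sigma^2x/\tau$. Comparing $\hat\eta$ with the best element of $\mathcal L$, and using $(1+\tau/3)/(1-\tau/3)\le1+\tau$, gives the result. $\square$

## 4 Theoretical analysis of the number of fits

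### 4.1 Assumptions

A *grid* is a random list of configurations whose law may depend on the design but not on $\boldsymbol\mu$. The candidates of Sezgin et al. form a grid, since their $h_\ell$ are computed from past curves only.

A *sequential search* knows $p$, $\bar K$ and the $h_\ell$, but not the scores. It submits configurations one at a time, possibly at random. After each submission, it observes the risk rounded to an arbitrary fixed number of decimals. This describes coordinate search or Bayesian optimization with an ideal validation set.

A method *succeeds* if one of the configurations that it lists or submits has risk at most $CR^*$.

**Assumption 3** For every $\ell$, $h_\ell\ge1+\lceil\rho_CP\rceil\log(10P)$.

### 4.2 Lower bound

**Theorem 2** *Let $C>1$. Under Assumption 3, each of the following conditions implies*
$$N\ge\frac{\rho_C^{\,p}}{56\,P}.$$

*(a) On some full-rank design, a grid of at most $N$ configurations succeeds with probability at least $2/3$ for every well-specified mean.*

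*(b) A sequential search with at most $N$ submissions succeeds with probability at least $2/3$ on every elementary instance with the given $h_\ell$.*

The vectors $q_\ell=(1-s)h_\ell$ are totally ordered, under any monotone rounding. For such rules, refining the grid of $s$ does not remove the loss.

**Proposition 1** *Consider a full-rank design with all $h_\ell\ge b$, where $b$ is a positive integer, and a totally ordered family of vectors $q$. There is a well-specified mean for which every member, with every $K$, has risk at least $\frac{Pb}{b+p}R^*$. Conversely, on every instance, the family $q_\ell=\min(j,h_\ell)$, $j\ge1$, attains a risk at most $PR^*$.*

**Interpretation of the lower bound**

Theorems 1 and 2 differ by a factor $\mathcal O(\bar KhP)$, uniformly in $C$. Suppose that $\bar K$ and $h$ are polynomial in $p$, that $h_\ell\ge3P\log(10P)$, and that $\log p\ll\log N\ll p$. Since $\log\rho_C\sim1/C$ for large $C$, the best factor that $N$ fits can guarantee is
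$$(1+o(1))\,\frac{p}{\log N}.$$

**Impact of conditioning**

Part (a) and Proposition 1 hold even for orthonormal scores. Part (b) uses strongly correlated scores, which make the observed risks uninformative.

### 4.3 Proofs of Theorem 2 and Proposition 1

We first construct a prior on the true sizes. It derives from the capacity-achieving input of the channel with additive exponential noise (Verdú 1996).

**Lemma 1** *Under Assumption 3, there are a number $W$ and a random vector $w\in\prod_\ell[1:h_\ell]$ such that $|w|\le W$ always, and*
$$\Pr(w\le q)\le37P\rho_C^{-p}\qquad\text{whenever }|q|\le CW.$$

*Proof of Lemma 1.* Write $\rho=\rho_C$. Let $\xi_0,\dots,\xi_p$ be independent, each equal to $0$ with probability $1-1/C$ and standard exponential otherwise. Since $\rho-1=\rho/C$, for $x\ge0$,
$$E\big[e^{\rho\xi_\ell}\mathbf 1\{\xi_\ell\le x\}\big]=\frac1\rho+\frac1C\int_0^xe^{\rho u/C}du=\frac{e^{\rho x/C}}{\rho}. \tag{3}$$

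By a union bound and Markov's inequality, with probability at least $0.4$ we have both $\max_\ell\xi_\ell\le\log(10P)$ and $|\xi|\le2P/C$. The interval $[0,2P/C]$ is covered by at most $1+2P/(C-1)\le2P\rho$ intervals of length $1/\rho$. Hence, for some $a\ge0$, the event
$$G=\{\max_\ell\xi_\ell\le\log(10P),\ \ a\le|\xi|\le a+1/\rho\}$$
has probability at least $1/(5P\rho)$.

Put $b=\lceil\rho P\rceil$ and $w_\ell=1+\lfloor b\xi_\ell\rfloor$. The prior is the law of $w$ given $G$. On $G$, we have $w_\ell\le h_\ell$ and $|w|\le P+b|\xi|\le W:=b(a+2/\rho)$.

Suppose that $|q|\le CW$. On $G\cap\{w\le q\}$, we have $\xi\le q/b$ and $|\xi|\ge a$. Taking the product of (3) over $\ell$ gives
$$\Pr(G\cap\{w\le q\})\le e^{-\rho a}\rho^{-P}e^{\rho|q|/(Cb)}\le e^2\rho^{-P}.$$
We divide by $\Pr(G)$ and use $5e^2<37$. $\square$

*Proof of Theorem 2(a).* For each $w$, consider
$$\boldsymbol\mu_w=\Lambda\sum_{\ell=0}^p\mathbf z_{\ell,w_\ell}\otimes\boldsymbol\psi_1. \tag{4}$$
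For this mean, $R^*\le\sigma^2|w|$. By full rank, $\boldsymbol\mu_w\in E_{(K,q)}$ if and only if $q\ge w$. We take $\Lambda$ so large that all the other configurations have risk above $C\sigma^2W$.

Draw $w$ from Lemma 1, independently of the grid. Success requires a listed vector with $q\ge w$ and $|q|\le CW$. A union bound gives $2/3\le37NP\rho_C^{-p}$. $\square$

*Proof of Theorem 2(b).* Let $V=\lfloor CW\rfloor$. We claim that, for each $w$, there are elementary instances whose risk is uniformly as close as we wish to
$$R_w(q)=|q|+(V+1)\,\mathbf 1\{q\not\ge w\text{ and }|q|\le V\}. \tag{5}$$

Let $\mathbf f_{\ell,r}$ be the standard basis of $\mathbb R^h$ and $\mathbf f=\sum_\ell\mathbf f_{\ell,w_\ell}$. A generic linear map from $\mathbb R^h$ to $\mathbb R^{V+1}$ sends every subfamily of these $h+1$ vectors of rank $d$ to a family of rank $\min(d,V+1)$. Denote the images by $\mathbf a_{\ell,r}$ and $\mathbf m$, scaled so that $\|\mathbf m\|^2=V+1$. Let $U_q=\operatorname{span}\{\mathbf a_{\ell,r}:r\le q_\ell\}$. Then $\mathbf m\in U_q$ exactly when $q\ge w$ or $|q|>V$.

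Let $T_\Gamma$ fix $\mathbf m$ and multiply $\mathbf m^\perp$ by $\Gamma$. If $\mathbf m\in U_q$, then $\mathbf m\in T_\Gamma U_q$. Otherwise, some vector $\mathbf m+\mathbf u$ with $\mathbf u\perp\mathbf m$ is orthogonal to $U_q$. Then $\mathbf m+\mathbf u/\Gamma$ is orthogonal to $T_\Gamma U_q$, so $\operatorname{dist}(\mathbf m,T_\Gamma U_q)^2\to V+1$ as $\Gamma\to\infty$.

Fix a large $\Gamma$ and take the linearly independent scores $\mathbf z_{\ell,r}=(T_\Gamma\mathbf a_{\ell,r},\delta\mathbf f_{\ell,r})$. The squared distance from $(\mathbf m,0)$ to $E_q$ is
$$\min_x\Big\|\mathbf m-\sum_{\ell,\,r\le q_\ell}x_{\ell,r}T_\Gamma\mathbf a_{\ell,r}\Big\|^2+\delta^2\|x\|^2,$$
which tends to $\operatorname{dist}(\mathbf m,T_\Gamma U_q)^2$ as $\delta\to0$. Finally, let $\boldsymbol\mu$ be the projection of $(\mathbf m,0)$ onto the span of all scores. This lowers all squared distances by a common amount that tends to $0$. The claim follows.

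For each $w$ in the support of the prior, make the error so small that rounding returns exactly (5) and that $CR^*<V+1$. Success then requires submitting a vector with $q\ge w$ and $|q|\le V$. Until this happens, every answer equals $|q|+(V+1)\mathbf 1\{|q|\le V\}$, which does not depend on $w$. Running the search against these answers produces a list independent of $w$, and success implies that this list contains such a vector. The union bound of part (a) applies. $\square$

*Proof of Proposition 1.* Take the largest member of the family that has a coordinate below $b$, and let $\ell$ index such a coordinate. If there is no such member, take any $\ell$. Every member with $q_\ell\ge b$ then has $|q|\ge Pb$. Use (4) with $w_\ell=b$, all other coordinates of $w$ equal to $1$, and $\Lambda$ large. Then $R^*\le\sigma^2(b+p)$, while every member has risk at least $\sigma^2Pb$.

For the converse, let the regular configuration $(K,w)$ attain $R^*$ and take $j=\max_\ell w_\ell$. Then $q\ge w$ and $|q|\le P|w|$. $\square$

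## 5 Theoretical analysis of the running time

### 5.1 Assumptions

We now let the tuning algorithm read the scores and $\mathbf y$, given as rational numbers of total bit length $\mathfrak n$. We say that it has *ratio* $C(p)$ if there is an integer $A\ge1$ with the following property. For all large $p$, on every rational elementary instance with noise uniform on $\{-1,1\}$, it returns with probability at least $2/3$ a vector $\hat q$ such that
$$R(\hat q)\le C(p)R^*+(P+\log\mathfrak n)^A. \tag{6}$$
The additive term covers the selection cost in Theorem 1. Requiring (6) only on these instances makes the lower bounds stronger.

Formula-SAT asks whether a Boolean formula $\varphi$, built with $\wedge$ and $\vee$ from literals in $\nu$ variables, is satisfiable. We write $|\varphi|\ge\nu$ for its number of leaves. Algorithms may be randomized, with bounded error.

**Assumption 4** There is no $\delta>0$ for which Formula-SAT can be solved in time $2^{\mathcal O(\nu^{1-\delta})}\operatorname{poly}(|\varphi|)$.

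This follows from the same statement for 3-SAT. We assume neither the Exponential Time Hypothesis nor its strong form. See MIT Hardness Group et al. (2026) for hardness results based on running times of this weaker type.

### 5.2 Lower bounds

**Theorem 3** *For every $c>0$, a polynomial-time algorithm has ratio $cp/\log p$. Under Assumption 4, for every $\epsilon>0$, no polynomial-time algorithm has ratio $p/(\log p)^{1+\epsilon}$.*

**Theorem 4** *Let $C>1$ be rational. For every $\rho>\rho_C$, ratio $C$ is attainable in time $\rho^p\operatorname{poly}(\mathfrak n)$. If it is attainable in such a time for some $\rho\in[1,\rho_C)$, then for every $\delta>0$, Formula-SAT can be solved in time*
$$2^{(\theta+\delta)\nu}\operatorname{poly}(|\varphi|),\qquad\theta=\frac{\log\rho}{\log\rho_C}<1.$$

Theorem 4 is an unconditional reduction and does not use Assumption 4.

### 5.3 Proof of Theorem 3

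For the first statement, apply Theorem 1 with $C=\lfloor cp/(2\log p)\rfloor$ and $\tau=1$. The list has polynomial size because $\rho_C^p\le e^{p/(C-1)}$.

For the second, we encode satisfiability in a design. Let $\Omega=[0:M]^P$. A *monotone formula* on $\Omega$ is built with $\wedge$ and $\vee$ from leaves $[v_\ell\ge j]$, $j\in[1:M]$. The next lemma uses the span program for graph connectivity (Karchmer and Wigderson 1993).

**Lemma 2** *Let $F$ be a monotone formula with $S$ leaves, and let $b\ge2PS$ and $V\in[1:PM]$ be integers. In time polynomial in $PMb$, one can construct a rational elementary instance such that:*

*(i) if $F(w)=1$, then $R^*\le b(|w|+1)$;*

*(ii) if $F(v)=0$ whenever $|v|\le V$, then $R(q)\ge bV$ for every $q$.*

*Proof of Lemma 2.* Represent each leaf by an edge, $\wedge$ by series composition and $\vee$ by parallel composition. This gives a connected multigraph with $S$ edges, at most $S+1$ vertices and two terminals $o_0,o_1$. We have $F(v)=1$ exactly when the edges of the true leaves connect the terminals.

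Take $h_\ell=Mb$, so that $h=PMb$, and split the indices of each predictor into $M$ consecutive blocks of length $b$. Give each leaf $[v_\ell\ge j]$ its own index among the last $S$ indices of block $j$ of predictor $\ell$. Let $\mathbf a_{\ell,r}$ be the signed incidence vector of the edge with index $(\ell,r)$, or zero if there is none. With $\mathbf f_{\ell,r}$ the standard basis of $\mathbb R^h$ and $\mathbf e_o$ the indicator of vertex $o$, define
$$\mathbf z_{\ell,r}=(h\,\mathbf a_{\ell,r},\ \mathbf f_{\ell,r}),\qquad\boldsymbol\mu^\circ=(h(\mathbf e_{o_1}-\mathbf e_{o_0}),\ 0).$$
The scores are linearly independent. Call an edge *available* under $q$ if its index satisfies $r\le q_\ell$.

If the available edges connect the terminals, a signed sum along a path gives $\operatorname{dist}(\boldsymbol\mu^\circ,E_q)^2\le S$. Otherwise, the indicator of the component of $o_1$, padded with zeros, is orthogonal to $E_q$. This component has at most $S$ vertices, so $\operatorname{dist}(\boldsymbol\mu^\circ,E_q)^2\ge h^2/S\ge2h$.

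Let $\boldsymbol\mu$ be the projection of $\boldsymbol\mu^\circ$ onto the span of all scores. It is rational and computable in polynomial time. Passing from $\boldsymbol\mu^\circ$ to $\boldsymbol\mu$ lowers all squared distances by a common amount in $[0,S]$.

For (i), the choice $q_\ell=\max(1,bw_\ell)$ has risk at most $S+b|w|+P\le b(|w|+1)$.

For (ii), if the available edges do not connect the terminals, then $R(q)\ge2h-S\ge h\ge bV$. If they do, put $v_\ell=\lfloor(q_\ell+S)/b\rfloor\le M$. Every available edge corresponds to a leaf that is true at $v$, so $F(v)=1$ and $|v|\ge V+1$. Hence $R(q)\ge|q|\ge b|v|-PS\ge bV$. $\square$

We next consider vectors $u_1,\dots,u_J\in\Omega$, called *probes* and counted with multiplicity. For $I\subseteq[1:J]$, let $u_I$ be the coordinatewise maximum of the $u_i$, $i\in I$. A set $I$ will encode an assignment. To prevent different parts of a formula from reading different assignments, we adapt the perfect hashing argument of Marx (2013), using the prime moduli of Fredman et al. (1984).

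**Lemma 3** *Let $J\ge2$ and $L,\kappa\ge1$ be integers, and put $t=\lceil L^2\log_2J\rceil$ and $S_0=|\varphi|JP(4t)^{3\kappa}$. In randomized time polynomial in $MS_0$, one can construct a function $F$ on $\Omega$, either constant or a monotone formula with at most $S_0$ leaves, such that:*

*(i) if $\varphi$ is satisfiable and at least $2^{\nu+3}$ nonempty sets $I$ of size at most $\kappa$ have $|u_I|\le W$, then with probability at least $7/8$, $F(w)=1$ for some $w$ with $|w|\le W$;*

*(ii) if $\varphi$ is unsatisfiable, then $F(v)=0$ for every $v$ that dominates at most $L$ probes.*

*Proof of Lemma 3.* Draw independent uniform labels $\lambda_1,\dots,\lambda_J\in\mathbb F_2^\nu$. Let $\pi$ be one of the first $t$ primes, so that $\pi\le2t^2$. Let $\mathbf r=(r_1,\dots,r_g)$ be a tuple of residues modulo $\pi$, with $1\le g\le\kappa$ and repetitions allowed. Define $\varphi_{\pi,\mathbf r}$ by replacing each literal "$x_j=a$" of $\varphi$ by
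$$\bigvee_{\substack{a_1,\dots,a_g\in\mathbb F_2\\a_1+\dots+a_g=a}}\ \ \bigwedge_{d=1}^g\ \ \bigvee_{\substack{i\equiv r_d\ (\mathrm{mod}\ \pi)\\\lambda_i(j)=a_d}}[v\ge u_i]. \tag{7}$$
Here $[v\ge u_i]$ is a conjunction of at most $P$ leaves, and empty disjunctions are false. Set
$$F=\bigwedge_\pi\bigvee_{\mathbf r}\varphi_{\pi,\mathbf r},$$
and eliminate constants. The number of leaves is at most $t\cdot\kappa(2t^2)^\kappa\cdot|\varphi|\cdot2^\kappa\kappa JP\le S_0$.

For (i), fix a satisfying assignment $x$. The sums $\sum_{i\in I}\lambda_i$ over distinct nonempty sets $I$ are uniform and pairwise independent. The number of sets in (i) whose sum is $x$ has mean at least $8$ and variance at most its mean. By Chebyshev's inequality, such a set $I=\{i_1,\dots,i_g\}$ exists with probability at least $7/8$. For each $\pi$, take $r_d\equiv i_d$. At $v=u_I$, formula (7) is true for every literal that is true at $x$. Hence $F(u_I)=1$.

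For (ii), suppose that $F(v)=1$ and that $v$ dominates at most $L$ probes. The product of the positive pairwise differences of their indices is less than $J^{L^2}\le2^t$. One of our $t$ primes $\pi$ therefore gives these indices distinct residues.

Take $\mathbf r$ with $\varphi_{\pi,\mathbf r}(v)=1$. At least one formula (7) is true, so each $r_d$ is the residue of a dominated index $i_d$, which is unique. Consequently, (7) is true exactly when $\sum_d\lambda_{i_d}(j)=a$. The assignment $\sum_d\lambda_{i_d}$ thus satisfies $\varphi$, a contradiction. $\square$

**The decision procedure.** Suppose that $M$ is constant, $P$ is large and $V\le PM$. Suppose also that an algorithm satisfies (6), and that
$$C(p)(W+1)+1<V. \tag{8}$$
Assume that we can draw probes which, with probability $1-o(1)$, have two properties:

- **(P1)** Every $v\in\Omega$ with $|v|\le V$ dominates at most $L$ probes.
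- **(P2)** At least $2^{\nu+3}$ nonempty sets $I$ of size at most $\kappa$ have $|u_I|\le W$.

Construct $F$ by Lemma 3. If it is constant, answer according to its value. Otherwise, apply Lemma 2 with $b=2P^{A+1}S$, draw the noise and run the tuning algorithm. Declare $\varphi$ satisfiable if $R(\hat q)<bV$. We can check this because we know $\boldsymbol\mu$.

Since $\log\mathfrak n=\mathcal O(\log b)$ and $P\le b^{1/(A+1)}$, the additive term in (6) is at most $b$ for large $P$. By the two lemmas and (8), a satisfiable formula is accepted with probability at least $\frac78\cdot\frac23-o(1)$. An unsatisfiable one is accepted with probability $o(1)$. A constant number of repetitions gives bounded error. Formulas with boundedly many variables are solved by enumeration.

**Random probes.** We use random dispersers, in the spirit of Umans (1999). To draw a probe $u$ of *order* $D$, draw $D$ independent uniform pairs $(\ell,j)$ from $[0:p]\times[1:M]$. Coordinate $\ell$ of $u$ is the largest $j$ drawn with $\ell$, or $0$ if there is none. Then
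$$|u|\le DM,\qquad\Pr(u\le v)=\Big(\frac{|v|}{PM}\Big)^D\quad\text{for all }v\in\Omega. \tag{9}$$

We now finish the proof of Theorem 3. Suppose that a polynomial-time algorithm has ratio $p/(\log p)^{1+\epsilon}$. Choose a rational $\delta>0$ with $(1-2\delta)(1+\epsilon)>1$, and set
$$\kappa=\lceil\nu^\delta\rceil,\quad j=\lceil\nu/\kappa^2\rceil+2,\quad P=2^j,\quad M=1,\quad V=P/2,\quad L=P.$$
Draw $J=2^{\kappa j}$ independent probes of order $D=\kappa j$, and put $W=\kappa D$.

By (9), a vector with $|v|\le V$ dominates each probe with probability at most $1/J$. It dominates more than $P$ probes with probability at most $1/(P+1)!$. A union bound over $2^P$ vectors gives (P1).

Every set of $\kappa$ probes has $|u_I|\le W$. For $\kappa\ge2$, there are at least $(J/\kappa)^\kappa\ge2^{\nu+2\kappa^2}/\kappa^\kappa\ge2^{\nu+3}$ such sets, which gives (P2).

Finally, $W\sim\nu$ and $j\sim\nu^{1-2\delta}$, so $C(p)(W+1)=o(P)$ and (8) holds. Since $\log t=\mathcal O(j)$, we have $S_0\le|\varphi|2^{\mathcal O(\kappa j)}$. The procedure therefore runs in time $2^{\mathcal O(\nu^{1-\delta})}\operatorname{poly}(|\varphi|)$, contradicting Assumption 4. $\square$

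### 5.4 Proof of Theorem 4

For the first statement, apply Theorem 1 with $C/(1+\tau)$ in place of $C$ and a small rational $\tau$.

For the second, the encoding must lose nothing in the exponent. We need very few probes whose maxima nevertheless encode almost $\rho_C^P$ assignments. The idea is that, by (9), the number of dominated probes jumps from bounded to exponential as $|v|$ crosses a threshold. This yields (P1) just below the threshold and (P2) just above it.

**Lemma 4** *Let $1<\rho'<\rho_C$ and let $\epsilon\in(0,1]$ be rational. There are integers $\gamma,M,L$ with the following property. For every large multiple $P$ of $\gamma$, put $V=(\gamma-1)P$ and $W=\lfloor V/C\rfloor-2$. Then $V\le PM$, and one can draw $J\le2^{\epsilon P}$ probes such that, with probability $1-o(1)$, (P1) holds and at least $(\rho')^P$ nonempty sets $I$ of size at most $L$ have $|u_I|\le W$.*

*Proof of Lemma 4.* The quantity
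$$\alpha=\frac{(\gamma-1)/C-2}{\gamma+1}$$
tends to $1/C$ as $\gamma\to\infty$. Choose $\gamma$ so that $\alpha>0$ and $(1-\alpha)^{1-1/\gamma}\le1/\rho'$. For $P\ge3$,
$$W-P\ge\alpha(\gamma+1)P>0. \tag{10}$$
Set $M=\gamma^2$ and $D=\lfloor\epsilon P/M\rfloor$. Draw
$$J=\Big\lceil\Big(\frac M{\gamma-1/2}\Big)^D\Big\rceil\le M^D\le2^{\epsilon P}$$
independent probes of order $D$. Each has sum at most $P$.

*Below the threshold.* If $|v|\le V$, the number of probes dominated by $v$ is binomial with mean at most $2\big(\frac{\gamma-1}{\gamma-1/2}\big)^D$. For large $P$, this is at most $e^{-c_1P}$ with $c_1>0$. The number exceeds $L$ with probability at most $e^{-c_1(L+1)P}$. Choose the constant $L$ so that $c_1L>\log(M+1)$. A union bound over $\Omega$ gives (P1).

*Above the threshold.* If $|v|=\gamma P$, the mean is at least $\big(\frac{\gamma}{\gamma-1/2}\big)^D\ge e^{c_2P}$ with $c_2>0$. By Chernoff's inequality, the number is below half its mean with probability at most $\exp(-e^{c_2P}/8)$. With probability $1-o(1)$, every such $v\in\Omega$ therefore dominates at least $L+1$ probes. We assume from now on that both events hold.

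Take $v\in\Omega$ with $|v|=\gamma P$, and $L+1$ probes that it dominates. By (P1), their maximum has sum greater than $V$, hence greater than $W$. Add these probes one at a time, and stop just before the sum of their maximum exceeds $W$. Each probe adds at most $P$. We obtain a nonempty set $I$ of size at most $L$ with
$$u_I\le v,\qquad W-P<|u_I|\le W. \tag{11}$$

*Counting the sets.* Split the coordinates into $P/\gamma$ groups of size $\gamma$. Let $\mathcal V\subset\Omega$ consist of the vectors with sum $M$ on every group. They all have $|v|=\gamma P$.

Consider a set $I$ satisfying (11) for some $v\in\mathcal V$. Let $\omega_g\le M$ be the sum of $u_I$ on group $g$. By (2), the inequality of arithmetic and geometric means, and (10), the proportion of $\mathcal V$ that dominates $u_I$ is at most
$$\prod_g\Big(1-\frac{\omega_g}{M+\gamma}\Big)^{\gamma-1}\le\Big(1-\frac{|u_I|}{(\gamma+1)P}\Big)^{(1-1/\gamma)P}\le(1-\alpha)^{(1-1/\gamma)P}\le(\rho')^{-P}.$$
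Every element of $\mathcal V$ dominates such a vector $u_I$. There are thus at least $(\rho')^P$ sets $I$. $\square$

We now complete the proof of Theorem 4. Given $\varphi$, let $P$ be the least multiple of $\gamma$ with $(\rho')^P\ge2^{\nu+3}$, so that $P=\nu/\log_2\rho'+\mathcal O(1)$. Lemma 4 gives (P1) and (P2) with $\kappa=L$. Inequality (8) holds because $C(W+1)+1\le V-C+1<V$.

Since $L$ is constant, $S_0\le|\varphi|2^{\epsilon P}P^{\mathcal O(1)}$. The decision procedure runs in time
$$\rho^P\,2^{c\epsilon P}\operatorname{poly}(|\varphi|),$$
where $c$ depends only on the tuning algorithm. The degree of the polynomial may depend on $\epsilon$ and $\rho'$. In base $2$, the coefficient of $\nu$ in the exponent is $(\log_2\rho+c\epsilon)/\log_2\rho'$. It is less than $\theta+\delta$ when $\rho'$ is close to $\rho_C$ and $\epsilon$ is small. $\square$

**Discussions**

- The lower bounds concern the choice of basis sizes. They do not apply to arbitrary forecasters, such as penalized fits or averages of fits.
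- The hard instances of this section have correlated scores and many curves. Their size is quasi-polynomial in $p$ in Theorem 3, when $\varphi$ is a 3-CNF. In Theorem 4, it is $2^{\mathcal O(\epsilon p)}\operatorname{poly}(|\varphi|)$ with $\epsilon$ arbitrarily small.
- Theorem 2(a) and the lower bound in Proposition 1 extend to non-nested bases for the functional parameters. It suffices that all configurations be regular and that the score spaces of different predictors, each spanned over all sizes, be in direct sum. In (4), replace $\mathbf z_{\ell,w_\ell}$ by a vector of the score space of size $w_\ell$ that lies in none of the finitely many smaller ones. Zero bias then still forces $q\ge w$.

## 6 Conclusion

With nested bases and large admissible sizes, tuning FunCast to within a factor $C$ takes $(C/(C-1))^p$ fits in the worst case, up to polynomial factors. A random search attains this number, and adapting to observed risks does not lower it. Under Assumption 4, polynomial-time algorithms with full access to the data cannot guarantee a factor better than $p/(\log p)^{1+o(1)}$, whereas one hyperparameter already guarantees $p+1$.

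A theoretical explanation of the small loss reported by Sezgin et al. must therefore use more than invertibility of the design. Two questions remain open here. The first is how the complexity of sequential search depends on a bound on the condition number. The second is whether an efficient forecaster outside the FunCast family can match $R^*$ up to a constant factor.

## References

Bellec, P.C., Yang, D.: The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. In: International Conference on Machine Learning (2020). arXiv:1905.12517

Bergstra, J., Bengio, Y.: Random search for hyper-parameter optimization. Journal of Machine Learning Research **13**, 281–305 (2012)

Esmer, B.C., Kulik, A., Marx, D., Neuen, D., Sharma, R.: Faster exponential-time approximation algorithms using approximate monotone local search. In: European Symposium on Algorithms (2022). arXiv:2206.13481

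Feng, J., Simon, N.: An analysis of the cost of hyper-parameter selection via split-sample validation, with applications to penalized regression. Statistica Sinica **30** (2020)

Foster, D., Karloff, H., Thaler, J.: Variable selection is hard. In: Conference on Learning Theory (2015). arXiv:1412.4832

Fredman, M.L., Komlós, J., Szemerédi, E.: Storing a sparse table with O(1) worst case access time. Journal of the ACM **31**(3), 538–544 (1984)

Karchmer, M., Wigderson, A.: On span programs. In: Structure in Complexity Theory Conference, pp. 102–111 (1993)

Mallows, C.L.: Some comments on $C_p$. Technometrics **15**(4), 661–675 (1973)

Marx, D.: Completely inapproximable monotone and antimonotone parameterized problems. Journal of Computer and System Sciences **79**(1), 144–151 (2013)

MIT Hardness Group, Brunner, J., Demaine, E.D., Frei, F., Gomez, T., Hecher, M., Li, J., Lynch, J.: ETH is dead, long live SH (2026). arXiv:2611.02650

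Natarajan, B.K.: Sparse approximate solutions to linear systems. SIAM Journal on Computing **24**(2), 227–234 (1995)

Ramsay, J.O., Silverman, B.W.: Functional Data Analysis. Springer, New York (2005)

Rudelson, M., Vershynin, R.: Hanson–Wright inequality and sub-Gaussian concentration. Electronic Communications in Probability **18**(82), 1–9 (2013)

Sezgin, S., Jacques, J., Mokrani, K., Allio, S.: FunCast: a forecasting model for functional data using covariates. Manuscript

Umans, C.: Hardness of approximating $\Sigma_2^p$ minimization problems. In: Symposium on Foundations of Computer Science, pp. 465–474 (1999)

Verdú, S.: The exponential distribution in information theory. Problems of Information Transmission **32**(1), 86–95 (1996)

Zhang, Y., Wainwright, M.J., Jordan, M.I.: Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. In: Conference on Learning Theory (2014). arXiv:1402.1918
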